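# Lattices, Lengths and Lobachevsky: A Sharp Bound on Time-Varying Nyquist Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

At constant bandwidth, the Nyquist rate equals $1/2\Delta$, where $\Delta$ is the minimum standard deviation in time. One might expect, therefore, that a time-varying minimum uncertainty $\Delta(t)$ allows about $\int dt/2\Delta(t)$ samples. We show by examples that the true number can exceed this integral by an arbitrarily large factor.

We then prove a bound which always holds. Let the time operator have finite deficiency indices $(d,d)$, and let $\Delta$ be positive and finite near $[a,b]$. Then each self-adjoint extension has at most $\frac d2(\ell+D)+2d$ eigenvalues in $[a,b]$. Here $\ell=\int_a^b\sqrt{1+\Delta'^2}\,dt/\Delta$ is the hyperbolic length of the graph of $\Delta$, and $D$ is the hyperbolic distance between its endpoints. The coefficient of $\ell$ is optimal for every $d$, and neither the slope $\Delta'$ nor the term $D$ can be dropped. For $d=1$, we also show that the number of samples can fall short of $\int dt/2\Delta$ by a factor approaching $2/\pi$, and asymptotically by no more.

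## 1 Introduction

In [1], Kempf showed that a frequency limit $\omega_{max}$ does not restrict how fast a signal oscillates, but that it does restrict how sharply the signal can be localized. For strictly bandlimited signals, the time operator $T$ obeys $\Delta T>1/4\omega_{max}$. He proposed to define a time-varying bandwidth by letting this lower bound depend on the mean time $\overline T$:

$$\Delta(t):=\inf\{\Delta T(\phi):\ \overline T(\phi)=t\}.$$

He further proposed to identify the bandwidth with the local density of degrees of freedom. Our aim is to find out how far this identification can be made quantitative.

We will use the terminology of [1]. Vectors in the domain of $T$ are *signals*, and the spectrum of a self-adjoint extension of $T$ is a *sampling lattice*. We write $N$ for the number of its points in $[a,b]$, counted with multiplicity. In field theory, $T$ is a position operator, $\Delta(t)$ is a spatially varying ultraviolet cut-off, and $N$ counts the degrees of freedom in $[a,b]$. Deficiency indices $(d,d)$ occur, for example, for fields with $d$ components.

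Sampling theorems for time-varying bandwidths were developed in [2,3,5]. The closest earlier work on our question is by Martin and Kempf [4]. They proved that, where $\Delta>\epsilon$, an interval of length $\epsilon$ contains at most $d$ eigenvalues, and that for $d=1$ the length can be doubled. They also bounded $\Delta$ from below in the gaps of a sampling lattice. Their eigenvalue bounds involve only the smallest value of $\Delta$ on the interval. We are not aware of an earlier sharp bound on $N$ by an integral of the local uncertainty.

At constant bandwidth, the Nyquist rate is $2\omega_{max}=1/2\Delta$. For $d=1$, the obvious candidate for $N$ is therefore $\int_a^b dt/2\Delta(t)$, which we call the *Nyquist integral*. We will address three points.

Firstly, the Nyquist integral does not determine the density of samples, even up to a constant factor. We construct periodic examples with arbitrarily many samples per period and a Nyquist integral below $2$ per period.

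Secondly, and this is our main result, the Nyquist integral becomes an upper bound once it is corrected for the slope of $\Delta$. If $d$ is finite and $0<\Delta<\infty$ near $[a,b]$, then

$$N\ \le\ d\int_a^b\frac{\sqrt{1+\Delta'(t)^2}}{2\Delta(t)}\,dt\ +\ \frac d2\,D\ +\ 2d .$$

The boundary term $D$ is logarithmic in the length of the interval if $\Delta$ stays between positive constants. No assumption of slow variation is made.

Thirdly, we examine how far this can be improved. The constant in front of the integral is optimal, the slope is needed, and so is a boundary term of the order of $D$.

## 2 Examples of time-varying bandwidths

### 2.1 The uncertainty curve

Let $T$ be a closed, densely defined symmetric operator in a complex Hilbert space. For a normalized signal $\phi$ we put

$$\overline T=(\phi,T\phi),\qquad \Delta T=\|(T-\overline T)\phi\|,\qquad \zeta(\phi)=\overline T+i\,\Delta T ,$$

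and we define $\zeta$ for other nonzero signals by normalizing. For real $p<q$ and $\|\phi\|=1$,

$$\big((T-p)\phi,(T-q)\phi\big)=(\Delta T)^2-(\overline T-p)(q-\overline T).\tag{1}$$

Thus the left side vanishes exactly when $\zeta(\phi)$ lies on the semicircle over $[p,q]$. This semicircle is a geodesic of the hyperbolic metric $|d\zeta|/\operatorname{Im}\zeta$.

The map

$$\kappa:\ t+is\mapsto(t,\ t^2+s^2)$$

turns geodesics into straight lines, and $\kappa(\zeta(\phi))=((\phi,T\phi),\|T\phi\|^2)$. These pairs form a convex set by the Toeplitz–Hausdorff theorem. Consequently,

$$t^2+\Delta(t)^2\quad\text{is a convex function of } t.\tag{2}$$

In particular, $\Delta$ is locally Lipschitz on open intervals where it is positive and finite. The hyperbolic convexity of the set of all $\zeta(\phi)$ is known from the theory of scaled relative graphs [6].

Let us call $(p,q)$ *empty* if (1) is nonnegative for all signals. On an empty interval,

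$$\Delta(t)^2\ge(t-p)(q-t),\qquad\text{and hence}\qquad\int_p^q\frac{dt}{\Delta(t)}\le\pi .\tag{3}$$

By the spectral theorem, an open interval which avoids the spectrum of some self-adjoint extension is empty, cf. [4].

### 2.2 A family of time operators

We use the construction of [5, Theorem 2.8]. Choose a strictly increasing sequence $t_n$ without finite accumulation point. Choose weights $\mu_n>0$ with $\sum\mu_n=\infty$ and $\sum\mu_n/(1+t_n^2)<\infty$. Let $A$ be the self-adjoint operator $Ae_n=t_ne_n$ in $\ell^2$, and let $T$ be its restriction to the vectors which obey

$$\sum_n\sqrt{\mu_n}\,\phi_n=0 .$$

Then $T$ is closed and densely defined, with deficiency indices $(1,1)$.

Here $\Delta$ is positive everywhere. Otherwise some sequence of normalized signals would converge in the graph norm to an eigenvector of $A$, but no $e_n$ is a signal. Signals supported on two neighboring sites show, together with (2), that $\Delta$ is finite on the intervals considered below.

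We will need a test for emptiness. Suppose that $p,q$ are not lattice points and that $(p,q)$ contains exactly one lattice point $t_j$. Put $w_n=(t_n-p)(t_n-q)$. Then

$$\sum_n\frac{\mu_n}{w_n}\le0\quad\Longrightarrow\quad(p,q)\text{ is empty}.\tag{4}$$

Indeed, $w_n>0$ for $n\ne j$, and the Cauchy–Schwarz inequality gives

$$\mu_j|\phi_j|^2\le\sum_{n\ne j}\frac{\mu_n}{w_n}\,\sum_{n\ne j}w_n|\phi_n|^2\le\frac{\mu_j}{|w_j|}\sum_{n\ne j}w_n|\phi_n|^2 .$$

This says that $\sum_n w_n|\phi_n|^2\ge0$.

### 2.3 More samples than expected

Fix $m\ge1$. Choose increasing points $x_i$, $i\in\mathbb Z$, with $x_{i+2m}=x_i+1$, whose gaps $g_i=x_{i+1}-x_i$ obey $g_{i+1}=25m^2g_i$ for $0\le i\le2m-2$. Consider

$$F(z)=\prod_{k=0}^{m-1}\frac{\sin\pi(z-x_{2k+1})}{\sin\pi(z-x_{2k})} .$$

This function has period $1$ and is bounded as $\operatorname{Im}z\to\pm\infty$. It is therefore a constant plus $\sum_{k=0}^{m-1} r_k\,\pi\cot\pi(z-x_{2k})$. Since its zeros and poles alternate, all residues $r_k$ have the same sign.

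We take $t_n=x_{2n}$, and we let $\mu_n$ be the modulus of the residue at $t_n$. The sum in (4) then equals $\pm(F(p)-F(q))/(q-p)$, which vanishes for consecutive zeros of $F$. Hence $(x_i,x_{i+2})$ is empty for odd $i$. For even $i$, it is a gap of $A$ and is empty as well.

By (3), we have $\Delta(t)^2\ge(t-x_i)g_{i+1}$ on $(x_i,x_{i+1})$. For $0\le i\le2m-2$, this interval contributes at most $2\sqrt{g_i/g_{i+1}}=2/(5m)$ to $\int dt/\Delta$. The remaining interval of the period contributes at most $\pi$. Thus,

$$\int_0^1\frac{dt}{2\Delta(t)}\le\frac12\Big(\frac45+\pi\Big)<2 ,$$

although the lattice has $m$ points per period.

### 2.4 Fewer samples than expected

Fix $m\ge3$, and let $t_n=n$ for $n\in\mathbb Z$. Put $\mu_n=1$ if $m$ divides $n$, and $\mu_n=\epsilon^2$ otherwise. Then $\Delta$ has period $m$.

For $1\le n\le m-1$, the vector $e_n-\epsilon e_0$ is a signal, and its point $\zeta$ tends to $n$ as $\epsilon\to0$. By (2),

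$$\limsup_{\epsilon\to0}\Delta(t)^2\le(t-n)(n+1-t)\qquad\text{for } n<t<n+1,\quad1\le n\le m-2 .$$

Fatou's lemma gives

$$\liminf_{\epsilon\to0}\int_0^m\frac{dt}{\Delta(t)}\ge\pi(m-2).$$

The lattice has $m$ points per period. For large $m$ and small $\epsilon$, the ratio of this number to the Nyquist integral therefore exceeds $2/\pi$ by as little as we please.

## 3 How many samples does a given minimum uncertainty allow?

### 3.1 Definitions

Suppose that $0<\Delta<\infty$ on an open interval containing $[a,b]$. The curve $\zeta_t=t+i\Delta(t)$, $a\le t\le b$, has the hyperbolic length

$$\ell=\int_a^b\frac{\sqrt{1+\Delta'(t)^2}}{\Delta(t)}\,dt ,$$

and the hyperbolic distance between its endpoints is

$$D=2\operatorname{arsinh}\frac{|\zeta_b-\zeta_a|}{2\sqrt{\Delta(a)\Delta(b)}} .$$

Let $K$ be the region between the curve and the geodesic segment which joins its endpoints. By (2), $K$ is compact and hyperbolically convex. Its perimeter is $\ell+D$, where a segment is counted twice.

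We will use two classical facts about the hyperbolic plane.

*The isoperimetric inequality* [10]. A bounded, smoothly bounded open set of area $S$ has boundary length at least $\sqrt{S^2+4\pi S}$.

*Crofton's formula* [11]. The perimeter of a compact convex set is the measure of the set of geodesics which meet it. For semicircles of center $c$ and radius $r$, this measure is $dc\,dr/r^2$. Alternatively, describe a geodesic by the length $p\ge 0$ and the direction $\vartheta\in[0,2\pi)$ of the perpendicular dropped onto it from a fixed point. Then the measure is $\cosh p\,dp\,d\vartheta$.

### 3.2 Proposition

*Let $T$ be a closed, densely defined symmetric operator with deficiency indices $(d,d)$, where $1\le d<\infty$. Suppose that $0<\Delta<\infty$ on an open interval containing $[a,b]$. Let $A$ be any self-adjoint extension of $T$ in the same Hilbert space. Then the spectrum of $A$ in $[a,b]$ consists of eigenvalues of finite total multiplicity $N$, and*

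$$\frac1\pi\int_a^b\frac{dt}{\Delta(t)}-1\ \le\ N\ \le\ \frac d2\,(\ell+D)+2d .\tag{5}$$

*The upper bound remains true if $\Delta$ is replaced, in the hypothesis and in $\ell$ and $D$, by any function $\delta\le\Delta$ for which $t^2+\delta(t)^2$ is convex.*

The lower bound is a simple consequence of (3), which is essentially in [4]. The substance of the Proposition is the upper bound. For constant $\delta$, its leading term is $d(b-a)/2\delta$.

### 3.3 Proof

The plan is as follows. We reduce the upper bound to a finite-dimensional problem, in which time becomes an angle $\theta$ modulo $\pi$. We then introduce two functions of this angle, a curvature $Q$ and a minimum angular spread $\rho$, and we prove the chain

$$\frac{\pi N}{d}\ \le\ \int_0^\pi\sqrt{1+Q(\theta)}\,d\theta\ \le\ \frac\pi2\int_0^\pi\frac{dc}{\rho(c)}\ \le\ \frac\pi2\,(\ell+D+4).\tag{6}$$

The first inequality comes from complex times, the second from real times, and the third from Crofton's formula. Of $\Delta$, we will use only its positivity, property (2) and the relation $\Delta T\ge\Delta(\overline T)$. The same proof therefore applies to $\delta$.

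#### Reduction to finite dimensions

The domain of $T$ has codimension $d$ in the domain of $A$. Suppose that $\lambda\in[a,b]$ were in the essential spectrum of $A$. For each $\epsilon>0$, the spectral subspace of $(\lambda-\epsilon,\lambda+\epsilon)$ would then contain a normalized signal. This signal would obey $|\zeta(\phi)-\lambda|=\|(T-\lambda)\phi\|\le\epsilon$, which contradicts the positivity and continuity of $\Delta$. Thus $N$ is finite.

The eigenvalues cut $[a,b]$ into at most $N+1$ empty intervals, so (3) gives the lower bound in (5).

For the upper bound, we may assume $N>d$. Let $E$ be the $N$-dimensional span of the eigenvectors with eigenvalues in $[a,b]$, and let $V$ be the space of signals in $E$. Since $\Delta>0$, the space $V$ contains no eigenvector of $A$. Its codimension in $E$ therefore lies between $1$ and $d$. The upper bound increases with $d$, so we may let $d$ denote this codimension from now on. We write $n=\dim V=N-d\ge1$.

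For nonzero $\phi\in V$, the expression (1) with $p=a$, $q=b$ is nonpositive. Hence $\zeta(\phi)$ lies on or below the semicircle over $[a,b]$, and on or above the graph of $\Delta$. Under $\kappa$, this semicircle becomes the segment from $(a,a^2)$ to $(b,b^2)$, which lies below the segment from $\kappa(\zeta_a)$ to $\kappa(\zeta_b)$. Therefore,

$$\zeta(\phi)\in K\qquad\text{for all nonzero }\phi\in V .$$

Shifting and rescaling time are hyperbolic isometries. We may thus assume that $\zeta(\phi_0)=i$ for some $\phi_0\in V$.

#### Time as an angle

We keep the scalar product on $E$, but we equip $V$ with the scalar product $(\phi,\psi)+(A\phi,A\psi)$. For complex $z$, define

$$L(z)=(A\cos z-\sin z)|_V:\ V\to E .$$

For real $z=\theta$, the corresponding time is $t=\tan\theta$. Each $L(z)$ is injective, because $V$ contains no eigenvector. Also,

$$L(z+h)=\cos h\,L(z)+\sin h\,L'(z).\tag{7}$$

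We will work with the $n\times n$ matrices

$$M(z,z')=L(\bar z)^*L(z'),\qquad H(z)=L(z)^*L(z)>0 .$$

The matrix $M(z,z')$ represents the form $(\phi,(A\cos z-\sin z)(A\cos z'-\sin z')\psi)$. It is therefore holomorphic in $z,z'$, unchanged when they are swapped, and Hermitian when they are real. In particular, $H(\bar z)=H(z)$.

At a real point $c$, the matrix $L^*L'$ is Hermitian and $L^*L+L'^*L'=1$. By (7), for real $r$,

$$M(c-r,c+r)=H(c)-\sin^2r .\tag{8}$$

We define the *minimum angular spread* $\rho(c)\in(0,\pi/2]$ by

$$\sin\rho(c)=\min\{\|L(c)\phi\|:\ \phi\text{ a unit vector of }V\}.$$

It has period $\pi$, and testing with $\phi_0$ gives $\rho\le\pi/4$. For a unit vector $\phi$, the derivative of $\|L\phi\|$ is bounded in modulus by $\|L'\phi\|=\sqrt{1-\|L\phi\|^2}$. Hence $\arcsin\|L\phi\|$ is $1$-Lipschitz in $c$, and so is $\rho$.

Next, let $\Pi(z)=1-LH^{-1}L^*$ be the projector onto the orthogonal complement of the range of $L(z)$. It has rank $d$. We put

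$$\Gamma(z)=H^{-1/2}L'^*\,\Pi\,L'H^{-1/2},\qquad Q(\theta)=\frac3d\operatorname{tr}\Gamma(\theta).$$

The matrix $\Gamma$ is positive semidefinite, of rank at most $d$. Direct differentiation gives

$$\partial_z\partial_{\bar z}\log\det H=\operatorname{tr}\Gamma .\tag{9}$$

Moreover, $Q>0$ everywhere. For if $\Gamma(\theta)=0$, the range of $L'$ lies in the range of $L$. Then $V+AV$ has dimension $n$, so that $V$ is invariant under $A$ and contains an eigenvector.

#### The number of samples is bounded by the curvature

For $z=\theta+iy$ with $y>0$, the variable $w=e^{2iz}$ ranges over the punctured unit disk. We give the disk its hyperbolic metric $2|dz|/\sinh2y$, with area element $d\sigma$ and Laplacian $\nabla^2=\sinh^2(2y)\,\partial_z\partial_{\bar z}$. Consider

$$u=\frac1d\log\frac{|\det M(z,z)|}{\det H(z)} .$$

The map $e^{iz}L(z)$ is affine in $w$ and is injective for every $w$, including $w=0$. Hence $|w|H$ is a positive definite polynomial in $w,\bar w$, and $wM(z,z)$ is a polynomial in $w$. It follows that $e^{2du}$ is a rational function of $\operatorname{Re}w$ and $\operatorname{Im}w$ without real poles. It equals $1$ on the unit circle and has only finitely many zeros.

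By (7), $\Pi(z)L(\bar z)=-i\sinh(2y)\,\Pi(z)L'(z)$. Computing $L(\bar z)^*\Pi(z)L(\bar z)$ once from this formula and once from the definition of $\Pi$, we find

$$1-\sinh^2(2y)\,\Gamma=CC^*,\qquad C=H^{-1/2}M(z,z)H^{-1/2}.$$

Therefore,

$$e^{2du}=\det\big(1-\sinh^2(2y)\,\Gamma\big).\tag{10}$$

The eigenvalues of the matrix in (10) lie in $[0,1]$, and at most $d$ of them differ from $1$. Put $\beta=d^{-1}\sinh^2(2y)\operatorname{tr}\Gamma$. By (9) and the inequality between the arithmetic and geometric means, we have, away from the zeros of $e^u$,

$$0\ \le\ -\nabla^2u\ =\ \beta\ \le\ 1-e^{2u}.\tag{11}$$

For $d=1$, the last step is an equality, and (11) is the Liouville equation familiar from the hyperbolic derivative of a finite Blaschke product [8].

The integral of $\beta$ counts dimensions. Namely, $d\cdot\beta$ is the Laplacian of the smooth function $\log\det(|w|H)$. On the unit circle, this function has the Euclidean normal derivative $n$, because $H$ is even in $y$. Green's theorem gives

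$$\int\beta\,d\sigma=\frac{2\pi n}{d}.\tag{12}$$

The function $Q$ describes $u$ near the circle. By (10), uniformly in $\theta$,

$$u=-\tfrac23\,Q(\theta)\,y^2+O(y^3).\tag{13}$$

To connect (12) with (13), we use the level set method of symmetrization theory [9]. For $s>0$, let

$$S(s)=\int_{u<-s}d\sigma,\qquad\Psi(s)=\int_{u>-s}(1-e^{2u})\,d\sigma .$$

Both are finite by (13). A nonconstant rational function has level sets of measure zero and only finitely many critical values. Thus $S$ and $\Psi$ are continuous, and they are continuously differentiable except at finitely many $s$. With $\oint$ denoting hyperbolic line integrals over $\{u=-s\}$,

$$-S'=\oint\frac1{|\nabla u|},\qquad\Psi'=-(1-e^{-2s})\,S' .$$

The Euclidean gradient of $u$ vanishes on the unit circle. Hence Green's theorem and (11) give

$$\oint|\nabla u|=\int_{u>-s}\beta\,d\sigma\le\Psi .$$

By the isoperimetric and Cauchy–Schwarz inequalities,

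$$S^2+4\pi S\le\oint|\nabla u|\,\oint\frac1{|\nabla u|}\le-S'\,\Psi .$$

This makes the function

$$G(s)=(S^2+4\pi S)(1-e^{-2s})+(2S+4\pi)\Psi+\Psi^2$$

nonincreasing, because

$$G'=2e^{-2s}\big(S^2+4\pi S+S'\Psi\big)\le0 .$$

Let us compare its two limits. Write $\Lambda=\int_0^\pi\sqrt Q\,d\theta$. As $s\to0$, the level set near the circle lies at $y\sim\sqrt{3s/2Q(\theta)}$, and there $d\sigma\sim d\theta\,dy/y^2$. Outside a fixed collar of the circle, the contributions to $S$ and $\Psi$ are $O(1)$ and $O(s)$, respectively. Thus,

$$S\sim\Lambda\sqrt{\frac2{3s}},\qquad\Psi\sim\frac43\,\Lambda\sqrt{\frac{3s}2},\qquad G\to\frac43\Lambda^2+\frac83\Lambda^2=4\Lambda^2 .$$

As $s\to\infty$, the limit of $\Psi$ is at least $2\pi n/d$, by (11) and (12). Since $G\ge\Psi^2+4\pi\Psi$, we obtain

$$\Lambda^2\ge\pi^2\Big(\frac{n^2}{d^2}+\frac{2n}d\Big)=\frac{\pi^2N^2}{d^2}-\pi^2 .$$

Finally, $\int_0^\pi\sqrt{1+Q}\,d\theta\ge\sqrt{\pi^2+\Lambda^2}$ by Minkowski's inequality. This proves the first inequality in (6).

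#### The curvature is bounded on each window

Let $I_c=(c-\rho(c),\,c+\rho(c))$. We claim that every real $C^1$ function $\psi$ on $\overline{I_c}$ which vanishes at the endpoints obeys

$$\int_{I_c}(1+Q)\,\psi^2\,d\theta\le\int_{I_c}\psi'^2\,d\theta .\tag{14}$$

The calculation is an analog of Bishop's comparison argument in Riemannian geometry [12].

By approximation, we may assume that $\psi$ has compact support in $I_c$. Fix $\alpha\in I_c$ to the left of this support, and let $\theta\in I_c$ with $h=\theta-\alpha>0$. The midpoint $c'$ of $(\alpha,\theta)$ obeys $h/2+|c-c'|<\rho(c)$. Since $\rho$ is $1$-Lipschitz, $h/2<\rho(c')$, and (8) shows that $M(\alpha,\theta)>0$. We can therefore define

$$g(\theta)=\cot h+\frac1d\,\partial_\theta\Big(\log\det M(\alpha,\theta)-\frac12\log\det H(\theta)\Big).$$

To evaluate $g$ and $g'$ at a given point, multiply all matrices on both sides by the value of $H^{-1/2}$ at that point. This does not change logarithmic derivatives of determinants. With $Z=H^{-1/2}L^*L'H^{-1/2}$, the matrices $H,H',H''$ become

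$$1,\qquad2Z,\qquad2(Z^2+\Gamma-1).$$

Put $R=\cot h-Z$. Since $L(\alpha)=\cos h\,L-\sin h\,L'$, the matrices $M,\partial_\theta M,\partial_\theta^2M$ become

$$\sin h\cdot R,\qquad\sin h\cdot(RZ-\Gamma),\qquad-\sin h\cdot R .$$

In particular, $R>0$. With $\Xi=R^{-1}\Gamma$, we obtain

$$(\log\det M)'=\operatorname{tr}(Z-\Xi),\qquad(\log\det M)''=-n-\operatorname{tr}(Z-\Xi)^2,$$

$$\tfrac12(\log\det H)'=\operatorname{tr}Z,\qquad\tfrac12(\log\det H)''=\operatorname{tr}\Gamma-\operatorname{tr}Z^2-n .$$

The matrix $\Xi$ is similar to $R^{-1/2}\Gamma R^{-1/2}$. Its eigenvalues are thus real, and at most $d$ are nonzero. List the nonzero ones as $\xi_1,\dots,\xi_d$, padding with zeros if necessary. Using $Z\Xi=\cot h\cdot\Xi-\Gamma$, we find

$$g=\frac1d\sum_{j=1}^d(\cot h-\xi_j),\qquad g'=-1-Q-\frac1d\sum_{j=1}^d(\cot h-\xi_j)^2 .$$

Hence $1+Q\le-g'-g^2$. An integration by parts now proves (14):

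$$\int\big(\psi'^2-(1+Q)\psi^2\big)\,d\theta\ \ge\ \int(\psi'-g\psi)^2\,d\theta\ \ge\ 0 .$$

#### Averaging over the windows

The windows $I_c$ overlap and have different widths. We need to combine the inequalities (14) without losing a constant factor.

Let $k(x)=\cos^2(\pi x/2)$ for $|x|<1$, and $k(x)=0$ otherwise. Put

$$f(\theta)=\int_{\mathbb R}k\Big(\frac{\theta-c}{\rho(c)}\Big)\,dc,\qquad J=\int_0^\pi\frac{dc}{\rho(c)} .$$

We apply (14) to $\psi(\theta)=\cos\big(\pi(\theta-c)/2\rho(c)\big)$, for which the right side equals $\pi^2/4\rho(c)$. Integrating over one period in $c$, and using periodicity, we obtain

$$\int_0^\pi(1+Q)\,f\,d\theta\le\frac{\pi^2}4\,J .\tag{15}$$

The essential observation is that $f$ is exactly an average of values of $\rho$. For $|v|<1$, the map $c\mapsto c+v\rho(c)$ is an increasing bi-Lipschitz bijection of the line, and it commutes with translation by $\pi$. Let $c_v(\theta)$ be its inverse. For $0<v<1$, the set $\{c:|\theta-c|<v\rho(c)\}$ is the interval from $c_v(\theta)$ to $c_{-v}(\theta)$. Its length is

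$$v\big(\rho(c_v(\theta))+\rho(c_{-v}(\theta))\big).$$

Writing $k(x)=\int_{|x|}^1(-k'(v))\,dv$ for $|x|<1$, we get

$$f(\theta)=\int_{-1}^1\nu(v)\,\rho(c_v(\theta))\,dv,\qquad\nu(v)=-vk'(v)=\frac\pi2\,v\sin\pi v .$$

The weight $\nu$ is nonnegative and has integral $1$. For each $v$, the substitution $\theta=c+v\rho(c)$ gives

$$\int_0^\pi\frac{d\theta}{\rho(c_v(\theta))}=\int_0^\pi\frac{1+v\rho'(c)}{\rho(c)}\,dc=J ,$$

because $\log\rho$ is periodic. By Jensen's inequality, therefore,

$$\int_0^\pi\frac{d\theta}{f(\theta)}\le J .\tag{16}$$

The Cauchy–Schwarz inequality, with (15) and (16), yields $\int_0^\pi\sqrt{1+Q}\,d\theta\le\pi J/2$. This is the second inequality in (6).

#### The windows measure the perimeter

Seen from the point $i\in K$, the boundary point $\tan\theta$ lies in the direction $2\theta$. The geodesic with endpoints $\tan(c\pm\rho(c))$ is thus perpendicular to the ray in the direction $2c$. By the formula for the angle of parallelism, its distance $p(c)$ from $i$ obeys

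$$\sinh p(c)=\cot2\rho(c).$$

Let $\phi\in V$ attain the minimum which defines $\rho(c)$. By (8), the vectors $L(c-\rho(c))\phi$ and $L(c+\rho(c))\phi$ are orthogonal. By (1), this means that $\zeta(\phi)$ lies on our geodesic. If one endpoint is infinite, the same conclusion follows directly, the geodesic being a vertical line.

The convex set $K$ contains both $i$ and $\zeta(\phi)$. It therefore meets every geodesic which is perpendicular to the ray at a distance less than $p(c)$. Crofton's formula gives

$$\ell+D\ \ge\ 2\int_0^\pi\cot2\rho(c)\,dc\ \ge\ J-4 ,$$

where we used $\cot x\ge1/x-2/\pi$ for $0<x\le\pi/2$. This is the last inequality in (6), and the Proposition is proved. $\blacksquare$

## 4 Can the bounds be improved?

### 4.1 The constants and the slope

Consider signals with $d$ components, each of constant bandwidth $\omega_{max}$. By [1], $\Delta=1/4\omega_{max}$. For long intervals,

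$$N=2d\,\omega_{max}(b-a)+O(1),\qquad\ell=4\omega_{max}(b-a),\qquad D=O(\log(b-a)).$$

Thus the coefficient $d/2$ of $\ell$ in (5) cannot be lowered, for any $d$. Asymptotically, constant bandwidth achieves the largest possible number of degrees of freedom per unit of hyperbolic length.

The examples of Sec. 2 have $d=1$ and are periodic, so that $D$ grows only logarithmically with the number of periods. Sec. 2.4 shows that the coefficient $1/\pi$ in (5) cannot be raised. Sec. 2.3 shows that no inequality of the form

$$N\le C\Big(\int_a^b\frac{dt}{\Delta(t)}+D+1\Big)$$

holds with a universal constant $C$. The slope is therefore indispensable.

### 4.2 The boundary term

One might suspect that $D$ appears only because our proof closes up the curve. In fact, $N-\ell/2$ can grow in proportion to $D$.

To see this, take $t_n=n$ and $\mu_n=1$ for $n=0,1,2,\dots$ in Sec. 2.2. We consider the interval $[1,b]$ as $b\to\infty$. For $(p,q)=(c-r,c+r)$, the sum in (4) is

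$$\Sigma(c,r)=\sum_{n\ge0}\frac1{(n-c)^2-r^2},\qquad\text{and}\qquad\Sigma\big(c,\tfrac12\big)=-\frac1{c+\frac12}$$

by telescoping. Let $r(c)=\inf_\phi|\zeta(\phi)-c|$. By (4), we have $r(c)\ge\frac12$ for all $c\ge1$. (If $c$ is a half-integer, the interval in question is a gap of $A$.)

If $c\ge 1$ is within $\frac14$ of an integer, then $\partial_r\Sigma$ is bounded by an absolute constant for $\frac12\le r\le\frac35$. For these $c$, the test (4) therefore gives $r(c)\ge\frac12+\gamma/c$ with an absolute $\gamma>0$. Consequently, for some $\gamma'>0$,

$$\int_1^b\frac{dc}{r(c)}\le2b-\gamma'\log b+O(1).$$

The signals $e_n-e_{n+1}$ have $\zeta=n+\frac12+\frac i2$. Together with (2) and $\Delta(t)\ge r(t)$, this shows that $\frac12\le\Delta\le1$ on $[1,\infty)$. In particular, $D=2\log b+O(1)$.

Let $r_-(c)$ and $r_+(c)$ be the smallest and the largest value of $|\zeta-c|$ on $K$. Both are attained on the graph of $\Delta$, because $|\zeta-c|^2$ is affine in the coordinates $\kappa$. By Crofton's formula,

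$$\ell+D=\int_{\mathbb R}\Big(\frac1{r_-(c)}-\frac1{r_+(c)}\Big)\,dc .$$

For $c\in[1,b]$, we have $r_-(c)\ge r(c)$. For $c$ at a distance $x$ from this interval, we have $r_-\ge\max(x,\frac12)$ and $r_+\le x+b$. The two exterior rays thus contribute at most $2\log b+O(1)$, which matches $D$. Hence $\ell\le2b-\gamma'\log b+O(1)$. Since $N\ge b-1$,

$$N-\frac\ell2\ \ge\ \frac{\gamma'}4\,D-O(1)\ \longrightarrow\ \infty .$$

The order of the boundary term in (5) is therefore correct. We do not claim that its coefficient is optimal.

## 5 Outlook

Our results show in which sense the time-varying minimum uncertainty of [1] measures a density of degrees of freedom. For $d=1$, and up to the boundary terms in (5), the number of samples lies between

$$\frac2\pi\int\frac{dt}{2\Delta}\qquad\text{and}\qquad\int\frac{\sqrt{1+\Delta'^2}}{2\Delta}\,dt ,$$

and both constants are optimal.

For fields in one dimension, this means that a spatially varying cut-off can hide arbitrarily many degrees of freedom from the Nyquist integral, but only by varying steeply. If $|\Delta'|\le\eta$, the excess is at most the factor $\sqrt{1+\eta^2}$ per component, apart from the boundary terms.

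Two questions remain open. The first is the best coefficient of $D$. The second concerns the finite-dimensional problem of Sec. 3.3. For $d=1$, the set of points $\zeta(\phi)$, $\phi\in V$, is a hyperbolic version of the numerical range of a compressed shift, whose Poncelet geometry is reviewed in [7]. Our proof shows that its perimeter is at least $2N-4$. For the nilpotent Jordan block, the set is a disk of perimeter $2\pi\cot(\pi/N)$. It would be interesting to know whether this is the exact minimum for every $N$.
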